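# THE UNIVERSAL CONSISTENCY OF LIKELIHOOD CROSS-VALIDATION WITH POLYNOMIALLY TAILED KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a bounded, radially nonincreasing density on $\mathbb R^d$. The smoothing factor of the kernel estimate, or its whole smoothing matrix, is chosen by maximizing the leave-one-out likelihood, without trimming or bounds on the search. We prove that this estimate is $L_1$ consistent for every density if and only if $K(2x)/K(x)$ is bounded away from zero and $K$ has a finite moment of some positive order. Every Student kernel qualifies. For positive kernels with lighter, regular tails, the densities for which the estimate is strongly consistent are characterized by one moment condition. Finally, if nearest neighbor variable kernel estimates are added to the search over smoothing factors, with distances recomputed after each deletion, then no kernel in our class is consistent for all densities.

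*AMS subject classifications.* Primary 62G07; secondary 62G20, 60F15.

*Key words and phrases.* Automatic kernel estimates, likelihood cross-validation, smoothing matrix, universal consistency.

## 1. Introduction.

Likelihood cross-validation (Habbema, Hermans and van den Broek, 1974; Duin, 1976) is one of the oldest automatic methods of density estimation, and the standard example of a method that can be inconsistent. We determine the radially nonincreasing kernels for which this defect disappears altogether.

Throughout, $X,X_1,X_2,\dots$ are independent with density $f$ on $\mathbb R^d$. A *kernel* is a bounded density $K$ that is a nonincreasing function of $|x|$, and $K(r)$ is its value at $|x|=r$. For a symmetric positive definite matrix $A$, put $K_A(x)=K(A^{-1}x)/\det A$ and

$$f_{nA}(x)=\frac1n\sum_{j=1}^nK_A(x-X_j).\tag{1}$$

The *cross-validated likelihood* is

$$L_n(A)=\prod_{i=1}^nF_i(A),\qquad F_i(A)=\frac1{n-1}\sum_{j\ne i}K_A(X_i-X_j).\tag{2}$$

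Let $\mathcal H$ be any one of three classes of positive definite matrices: the scalar matrices $hI$, the diagonal matrices, or all of them. Fix $a\in(0,1)$, and let $H_n\in\mathcal H$ be any measurable function of the sample with

$$L_n(H_n)\ge a\sup_{A\in\mathcal H}L_n(A).\tag{3}$$

The supremum is almost surely positive and finite for $n\ge2d^2$ (Lemma 1). We write $f_n=f_{nH_n}$ and $J_n=\int|f_n-f|$. As in Devroye and Penrod (1984), convergence is called *complete* if the probability of each fixed deviation is $O(n^{-q})$ for all $q$.

Two features of the kernel matter. One is the condition

$$\int|x|^\nu K(x)\,dx<\infty\quad\text{for some }\nu>0.\tag{4}$$

The other, for everywhere positive $K$, is the function

$$\theta(r)=\sup_{0\le s\le r}\log\frac{K(s)}{K(2s)}.\tag{5}$$

**THEOREM 1.** *Let $K$ be an everywhere positive kernel satisfying (4), and let $f$ be any density.*

A. *If $E\theta(c|X|)<\infty$ for all $c>0$, then $\|H_n\|\to0$, $n\det H_n\to\infty$ and $J_n\to0$ almost surely.*

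B. *If $E\theta^q(c|X|)<\infty$ for all $c,q>0$, then the three limits hold completely.*

When $\theta$ is bounded, nothing is required of $f$. Our main result adds the converse.

**THEOREM 2.** *For any kernel $K$, and each of the three classes $\mathcal H$, the following are equivalent:*

A. *$J_n\to0$ in probability, for every density $f$.*

B. *$J_n\to0$ completely, for every density $f$.*

C. *$K$ satisfies (4), and $K(2x)\ge cK(x)$ for some $c>0$ and all $x$.*

*For the scalar class they are also equivalent to:*

D. *$f_n(x)\to f(x)$ in probability at almost all $x$, for every density $f$.*

Condition C is what we mean by polynomial tails. For the usual positive kernels that violate it, the moment conditions of Theorem 1 are exact.

**DEFINITION.** An everywhere positive kernel is *regular* if $\theta(2r)\le C\{1+\log(K(r)/K(2r))\}$ for some $C$ and all $r$.

**THEOREM 3.** *Let $K$ be a regular kernel satisfying (4), and let $f$ be any density.*

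1. [*Strong version.*] *The following are equivalent:*

   A. *$J_n\to0$ almost surely.*

   B. *$\|H_n\|\to0$ and $n\det H_n\to\infty$ almost surely.*

   C. *$E\theta(|X|)<\infty$.*

   *When they fail, $\limsup J_n=2$ almost surely.*

2. [*Complete version.*] *The following are equivalent:*

   A. *$J_n\to0$ completely.*

   B. *$\|H_n\|\to0$ and $n\det H_n\to\infty$ completely.*

   C. *$E\theta^q(|X|)<\infty$ for all $q>0$.*

Peaks, gaps and lack of smoothness in $f$ play no role in these criteria. They are also the same whether one selects a single number or a full matrix.

Chow, Geman and Wu (1983) proved strong $L_1$ consistency on the line for bounded $f$, when $f$ and $K$ have compact support. Devroye and Penrod (1984) obtained almost everywhere convergence in that setting from their general theorem on automatic estimates; see also Devroye and Györfi (1985, Chapter 6). Schuster and Gregory (1981) showed that compactly supported kernels fail for exponential and longer tails. For such kernels, on the line and under regularity conditions on $K$ and $f$, Broniatowski, Deheuvels and Devroye (1989) proved that strong consistency is equivalent to strong stability of the sample extremes.

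The benefit of a thick-tailed kernel was analyzed by Hall (1987). For univariate densities with prescribed smoothness and tail behavior, he showed that a suitable kernel makes the method asymptotically optimal in Kullback–Leibler loss. The oracle theorem of van der Laan, Dudoit and Keles (2004) excludes leave-one-out validation and needs estimates bounded away from zero and infinity. Universally consistent selectors based on other principles are known (Devroye, 1989b; Devroye and Lugosi, 1996), while least squares cross-validation is not universally consistent (Devroye, 1989a).

For arbitrary $f$ one cannot argue that $n^{-1}\log L_n$ approaches $\int f\log f$. That integral need not exist, and a vanishing fraction of the sample can dominate the likelihood. We instead compare each unsuitable matrix with a competitor made for it, and control the exceptional observations by a maximal inequality. Section 2 contains examples and the result on variable kernel estimates, and Section 3 the proofs. We obtain no rates of convergence, and no exact criterion for convergence in probability at a single density.

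## 2. Applications.

1. *Student kernels.* The kernel proportional to $(1+|x|^2)^{-(d+m)/2}$ satisfies condition C of Theorem 2 for every $m>0$; the Cauchy kernel has $m=1$. When $\mathcal H$ contains all positive definite matrices, the set of estimates allowed by (3) is equivariant under affine changes of coordinates. Maximum likelihood thus gives an affine equivariant method, with no pilot estimate, that is strongly consistent for every density on $\mathbb R^d$.

2. *Exponential kernels.* The kernel proportional to $\exp(-|x|^p)$, $p>0$, is regular, with $\theta(r)=(2^p-1)r^p$. Strong consistency holds if and only if $E|X|^p<\infty$. The double exponential kernel needs a finite mean and the normal kernel a finite variance, for scalar, diagonal and full matrices alike.

3. *Hall's kernel.* Hall (1987) suggested a kernel proportional to $\exp(-\frac12\log^2(1+|x|))$. It is regular, with $\theta(r)\sim\log2\cdot\log r$. The exact condition for strong consistency is $E\log(1+|X|)<\infty$.

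4. *The two extremes.* No compactly supported kernel satisfies condition C of Theorem 2. Tails can also be too thick. The kernel proportional to $(2+|x|)^{-d}\log^{-2}(2+|x|)$ has bounded $\theta$ but violates (4). The proof shows that it undersmooths for some compactly supported densities.

5. *Variable kernel estimates.* As a remedy for long tails, Schuster and Gregory (1981) proposed extending the search to the estimates of Breiman, Meisel and Purcell (1977). Devroye and Penrod (1984) note that the result lies outside their framework. We consider the family

$$\frac1n\sum_{j=1}^nK_{\alpha D_{jk}I}(x-X_j),\qquad \alpha>0,\quad 0\le k\le n-2.\tag{6}$$

Here $D_{jk}$ is the distance from $X_j$ to its $k$th nearest neighbor, and $D_{j0}=1$, so that $k=0$ gives the ordinary estimate. The $i$th factor of the likelihood is the value at $X_i$ of the estimate computed, distances included, without $X_i$. The pair $(k,\alpha)$ is chosen as in (3).

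**THEOREM 4.** *For every kernel there is a density for which the $L_1$ error of the cross-validated estimate (6) does not tend to zero in probability.*

For Student kernels, therefore, the larger search destroys the universal consistency of the original method.

## 3. Proofs.

The eigenvalues of $A$ are $s_1\ge\dots\ge s_d$, so $\|A\|=s_1$. Functions of a matrix, such as $\min(A,I)$, act on its eigenvalues. Each class $\mathcal H$ is closed under such operations. We put $\ell=n^{-1}\log L_n$ and

$$\mathcal G_n(M)=\{A\in\mathcal H:\ \|A\|\le M,\ n\det A\ge1/M\}.$$

Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(n^{-q})$ for all $q$. The constant $C$ may change from line to line. By monotonicity, $K(r)\le Cr^{-d}$, and under (4), $K(r)\le Cr^{-d-\nu}$. We may take $\nu\le1$.

Define $\rho(A,B)=\sup_{x\ne0}\big|\log(|A^{-1}x|/|B^{-1}x|)\big|$. If $\rho(A,B)\le\kappa$, then the ordered eigenvalues of $A$ and $B$ agree within a factor $e^\kappa$, and monotonicity of $K$ gives

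$$e^{-2d\kappa}K_{e^{-\kappa}B}\le K_A\le e^{2d\kappa}K_{e^\kappa B},\qquad\int|K_A-K_B|\le4d\kappa.\tag{7}$$

For matrices with eigenvalues in $[n^{-p},n^p]$ we have $\rho(A,B)\le n^p\|A^{-1}-B^{-1}\|$. So, for fixed $p$ and $\kappa$, any set of such matrices contains a $\kappa$-net whose size is polynomial in $n$. This applies in particular to subsets of $\mathcal G_n(M)$.

We use the inequality of McDiarmid (1989): if changing one observation changes $Z$ by at most $b$, then $P(|Z-EZ|>t)\le2\exp(-2t^2/(nb^2))$.

**LEMMA 1.** *For $n\ge2d^2$, almost surely $0<\sup_{\mathcal H}L_n<\infty$.*

PROOF. We have $L_n(hI)>0$ for large $h$. For every forest with $d$ edges on $\{1,\dots,n\}$, the corresponding differences $X_i-X_j$ are almost surely linearly independent. Hence there is a $c>0$, depending on the sample, such that for every unit vector $e$ the graph with edges $|\langle e,X_i-X_j\rangle|<c$ contains no such forest. This graph has at most $2(d-1)$ nonisolated vertices.

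Let $e$ be an eigenvector for $s_d$. With constants depending on the sample, $F_i(A)\le Cs_d^d/\det A\le Cs_d/s_1$ at isolated vertices, and $F_i(A)\le Cs_1^d/\det A\le C(s_1/s_d)^{d-1}$ at the others. Thus $L_n(A)\le C(s_1/s_d)^{2d(d-1)-n}\le C$. ∎

**LEMMA 2.** (Degenerate estimates.) *Given $f$, $K$ and $\varepsilon>0$, there is an $M$ with the following property. If all $\|A_j\|>M$, or if all $n\det A_j<1/M$, then for any points $x_j$,*

$$\int\Big|\frac1n\sum_{j=1}^nK_{A_j}(x-x_j)-f(x)\Big|\,dx\ge2-\varepsilon.$$

PROOF. Let $S$ be a ball of radius $R$ about the origin carrying nearly all the mass of both $f$ and $K$. In the first case, the mass that each summand gives to $S$ is at most the $K$-mass of a slab of width $2R/M$. This is uniformly small for large $M$. In the second case, $\bigcup_j(x_j+A_jS)$ carries nearly all the mass of the estimate. Its volume is at most $\operatorname{vol}(S)/M$, so its $f$-mass is small. ∎

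In Lemmas 3–9, $K$ is everywhere positive and satisfies (4), and $n\ge3$. For a given $A$, define $w_{ii}=0$ and

$$w_{ij}=K_A(X_i-X_j)\Big/\sum_{l\ne i}K_A(X_i-X_l),\qquad j\ne i.$$

The *gain* at $X_i$ in the move from $A$ to $A'$ is $G_i=\log(F_i(A')/F_i(A))$.

**LEMMA 3.** (Two geometric inequalities.) *With $C$ depending only on $d$, for every $A$, every index set $B$ and every index $l$,*

$$\#\Big\{i:\sum_{j\in B}w_{ij}\ge\tfrac12\Big\}\le C\,\#B,\qquad\sum_iw_{il}\le C\log n.$$

PROOF. By a linear change of coordinates, take $A=I$. Then $K$ is a mixture of indicators of balls about the origin. So for each $i$ counted on the left, some closed ball centered at $X_i$ contains other sample points, at least half of which have indices in $B$. At least a quarter of all the sample points in this ball have indices in $B$. By the Besicovitch covering theorem (Mattila, 1995, Theorem 2.7), a subfamily of these balls covers their centers, with overlap bounded in terms of $d$. Counting points gives the first inequality.

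For the second we use the cones of Stone (1977). Partition $\mathbb R^d$ into boundedly many cones with apex $X_l$ and angular diameter at most $\pi/3$. Suppose $X_i$ is the $t$th closest point to $X_l$ in its cone. Its $t-1$ predecessors and $X_l$ all lie within distance $|X_i-X_l|$ of $X_i$. Hence $w_{il}\le1/t$. Sum over $t$ and over the cones. ∎

**LEMMA 4.** (Concentration.) *Fix $b,\varepsilon>0$. Let $\phi:\mathbb R\to[-b,b]$ have Lipschitz constant 1. For nonrandom $A,A'$, each of the averages $n^{-1}\sum_i\phi(G_i)$ and $n^{-1}\sum_i\phi(\log F_i(A))$ is within $\varepsilon$ of its mean, except with probability at most $2\exp(-cn/\log^2n)$. Here $c>0$ depends only on $b,\varepsilon,d$.*

PROOF. Delete $X_l$, keeping the divisor $n-1$ in (2). For $i\ne l$, $\log F_i(A)$ changes by $\log(1-w_{il})$. Let $w'_{il}$ be the weights for $A'$. The $i$th summand changes by at most $2(w_{il}+w'_{il})$ if both weights are at most $1/2$, and by at most $2b\le4b(w_{il}+w'_{il})$ otherwise. By Lemma 3, each sum is within $C(1+b)\log n$ of a quantity that does not depend on $X_l$. Apply McDiarmid's inequality. ∎

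Call the move from $A$ to $A'$ *$\delta$-safe* if the matrices have a common orthonormal eigenbasis, in which corresponding eigenvalues satisfy $s'\ge\min(2s,\delta)$. In such a move every eigenvalue either at least doubles or ends at or above $\delta$.

**LEMMA 5.** (Losses in a safe move.) *Put $\theta_j=\theta(2|X_j|/\delta)$. There is a $C_0$, depending only on $d$, such that for every $\delta$-safe move, every $P\ge1+\rho(A,A')$ and every $t\ge1$,*

$$\sum_i(-G_i-C_0Pt)_+\le C_0P\sum_j(\theta_j-t)_+.\tag{8}$$

*Consequently, with $\tau_n(t)=n^{-1}\sum_j(\theta_j-t)_+$,*

$$\ell(A')-\ell(A)\ge\frac1n\sum_i\max(G_i,-C_0Pt)-C_0P\tau_n(t).\tag{9}$$

PROOF. Let $u=|A^{-1}x|$, $u'=|A'^{-1}x|$ and $\rho=\rho(A,A')$. Safety gives $u'^2\le u^2/4+|x|^2/\delta^2$. So either $u'\le u$, or $u'\le2|x|/\delta$. In the second case, halve $u'$ a total of $\lceil\rho/\log2\rceil$ times. The result is at most $u$, and each halving increases $\log K$ by at most $\theta(|x|/\delta)$. In both cases,

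$$\log\frac{K_A(x)}{K_{A'}(x)}\le d\rho+\lceil\rho/\log2\rceil\,\theta(|x|/\delta).$$

For $x=X_i-X_j$ we have $\theta(|x|/\delta)\le\max(\theta_i,\theta_j)$.

Let $m_i$ be the least $s\ge0$ with $\sum_{j:\theta_j>s}w_{ij}<1/2$. Keeping only the terms of $F_i(A')$ with $\theta_j\le m_i$, we obtain

$$-G_i\le CP\{1+\max(\theta_i,m_i)\}\le2CPt+CP\{(\theta_i-t)_++(m_i-t)_+\}.$$

By Lemma 3, $\#\{i:m_i>s\}\le C\,\#\{j:\theta_j>s\}$. Integration over $s>t$ gives $\sum_i(m_i-t)_+\le C\sum_j(\theta_j-t)_+$. This proves (8), and (9) follows. ∎

**LEMMA 6.** (Limit laws.) *Let $n\to\infty$ along a sequence on which $A_n\to A$, possibly singular, and $\lambda_n=(n-1)\det A_n\to\lambda\in(0,\infty]$. Define the density*

$$g(y)=\int f(y-Az)K(z)\,dz.$$

*Then $g(X)>0$ almost surely. Along a subsequence, for almost all $y$ with $f(y)>0$, the law of $F_1(A_n)$ given $X_1=y$ converges to that of a strictly positive variable $U(y)$ with mean $g(y)$. If $\lambda=\infty$, then $U(y)=g(y)$. If $\lambda<\infty$, then $U(y)$ is nondegenerate, and*

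$$U(y)=\lambda^{-1}\sum_jK(Z_j),\tag{10}$$

*where the $Z_j$ form a Poisson process with intensity $\lambda f(y-Az)\,dz$.*

PROOF. Let $\psi=\min(f,1)1_{\{g=0\}}$. The continuous nonnegative function $z\mapsto\int\psi(y)\psi(y-Az)\,dy$ has integral zero against $K$. It therefore vanishes at $z=0$, which proves the first claim.

The conditional Laplace transform of $F_1(A_n)$ is $(1-\Psi_n(y,t)/(n-1))^{n-1}$, where

$$\Psi_n(y,t)=\int\lambda_n\big(1-e^{-tK(z)/\lambda_n}\big)f(y-A_nz)\,dz.$$

The factor multiplying $f$ is at most $tK(z)$, and translation is continuous in $L_1$. So $\Psi_n(\cdot,t)$ converges in $L_1$ to the same expression with $\lambda$ and $A$, read as $tg$ when $\lambda=\infty$. Along a subsequence the convergence holds almost everywhere for all rational $t>0$. The limit is the Laplace exponent of $U(y)$.

If $\lambda<\infty$, then $A$ is singular. Hence the total intensity is infinite when $g(y)>0$, and $U(y)>0$. Its variance is $\lambda^{-1}\int K^2(z)f(y-Az)\,dz>0$. ∎

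**LEMMA 7.** *Let $\eta>0$.*

(i) *There is a $b$ such that w.o.p., for all $A\in\mathcal G_n(1)$, at most $\eta n$ indices have $F_i(A)<e^{-b}$.*

(ii) *There is an $\varepsilon>0$ such that w.o.p., for all $A\in\mathcal G_n(\varepsilon)$, $\int|f_{nA}-f|\le\eta$.*

PROOF. (i) There is a $b_0$ such that $P(\log F_1(A)<-b_0)\le\eta/2$ for all large $n$ and all $A\in\mathcal G_n(e^d)$. Otherwise a subsequence of counterexamples would contradict the positivity in Lemma 6. Apply Lemma 4 to the matrices $e^{-1}B$, with $B$ in a 1-net of $\mathcal G_n(1)$. Take $\phi=1$ below $-b_0-1$, $\phi=0$ above $-b_0$, and $\phi$ linear in between. By (7), $b=b_0+1+2d$ will do.

(ii) We have $E\int|f_{n-1,A}-f|=2E(1-F_1(A)/f(X_1))_+$ and $\int|f_{nA}-f_{n-1,A}|\le2/n$. Use Lemma 6 with limits $A=0$ and $\lambda=\infty$. It shows, again by contradiction, that for some $\varepsilon$ and all large $n$, $E\int|f_{nA}-f|\le\eta/3$ on $\mathcal G_n(\varepsilon)$. One observation changes the error by at most $2/n$. McDiarmid's inequality on a net of mesh $\eta/(12d)$, together with (7), finishes the proof. ∎

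We measure the remoteness of a matrix by

$$r(A)=\max\Big\{2,\ \|A\|,\ \frac1{n\det\min(A,I)}\Big\}.$$

Note that $r(A)\le M$ implies $A\in\mathcal G_n(M)$.

**LEMMA 8.** (Remote matrices.) *Put $\beta=\nu/(8d)$. For every $\eta>0$ there is an $M$ such that w.o.p., for all $A\in\mathcal H$ with $r(A)\ge M$, at most $\eta n$ indices have $F_i(A)>r(A)^{-\beta}$.*

PROOF. Let $S=\{y:|y|\le R,\ f(y)\le R\}$. Take $R\ge1$ so large that $P(X\notin S)\le\eta'$, where $\eta'$ is a sufficiently small multiple of $\eta$.

*Step 1: very remote matrices.* For a unit vector $e$, let $N(e)$ count the $X_i\in S$ for which another $X_j\in S$ has $|\langle e,X_i-X_j\rangle|\le2n^{-2}$. Then $EN(e)\le4R(2R)^{d-1}$. Changing one observation changes $N(e)$ by at most 3, since a point on a line is the only close partner of at most two others. Apply McDiarmid's inequality on a net of the sphere of mesh $1/(2Rn^2)$. W.o.p., simultaneously for all $e$, the count with threshold $n^{-2}$ is at most $\eta'n$.

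Also w.o.p., at most $2\eta'n$ observations lie outside $S$. By Lemma 3, for every $A$ these observations carry weight $1/2$ or more for at most $C\eta'n$ indices $i$. Take $e$ to be an eigenvector for $s_d$. Then all but $\eta n$ indices satisfy

$$F_i(A)\le\frac{2K(n^{-2}/s_d)}{s_1s_d^{d-1}}\le Cn^{2d+2}\min\{s_1^{-1},\ \min(s_d,1)^\nu\}\le Cn^{2d+2}r(A)^{-\nu/d}.$$

The middle inequality uses $K\le K(0)$ if $s_d\ge1$, and $K(u)\le Cu^{-d-\nu}$ otherwise. The last uses $\det\min(A,I)\ge\min(s_d,1)^d$. This settles the range $r(A)>n^p$, for a large constant $p$.

*Step 2: one matrix.* Fix $A$ with $r=r(A)>2$, and condition on $X_2,\dots,X_n$. Split $K$ at radius $u=r^{1/(2d)}$. The outer part has mass at most $Cu^{-\nu}=Cr^{-4\beta}$.

If $r=\|A\|$, the inner parts of the kernels give $S$ a total mass of at most $CRu^{d-1}/r\le CRr^{-1/2}$. Otherwise $r=1/(n\det\min(A,I))$, and their supports meet $S$ in a set of volume at most

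$$n\prod_{l=1}^d\min(2us_l,2R)\le(2uR)^d/r=(2R)^dr^{-1/2}.$$

Since $f\le R$ on $S$ and $4\beta\le1/2$, Markov's inequality gives in both cases

$$P(F_1(A)>r^{-2\beta})\le\eta'+C_Rr^{-2\beta}.\tag{11}$$

*Step 3: the range $M\le r(A)\le n^p$.* These matrices have eigenvalues in $[n^{-p-1},n^p]$. Take a 1-net, and multiply its elements by $\exp(1)$. Apply (11) and Lemma 4, with a piecewise linear $\phi$ as before, to each resulting matrix $B$. If $M$ is large, then w.o.p., for each $B$, at most $\eta n$ indices have $\log F_i(B)>1-2\beta\log r(B)$.

Every $A$ in the range has such a $B$ with $K_A\le e^{2d}K_B$ and $r(B)\ge e^{-2d}r(A)$. At the remaining indices, therefore, $F_i(A)\le Cr(A)^{-2\beta}\le r(A)^{-\beta}$. ∎

**LEMMA 9.** (Existence of a better matrix.) *Assume that $E\theta(c|X|)<\infty$ for all $c$, and let $0<\varepsilon<M$. There is an integer $N$ with the following property. For all $n\ge N$ and $A\in\mathcal G_n(M)\setminus\mathcal G_n(\varepsilon)$, some $(1/N)$-safe move to a nonrandom $A'\in\mathcal H$ satisfies*

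$$1+\rho(A,A')\le N,\qquad E\min(G_1,N)\ge1/N.$$

PROOF. Suppose there is a counterexample for every $N$. Pass to a subsequence of counterexamples $A_n$ with $A_n\to A$ and $(n-1)\det A_n\to\lambda\in(0,\infty]$. Either $\lambda<\infty$, or $\lambda=\infty$ and $A\ne0$.

It suffices to find moves of bounded length, safe with a fixed constant, such that $G_1$ converges in law along a subsequence to a variable $G$ with $0<EG\le\infty$. Indeed, taking expectations in (8) shows that the negative parts of $G_1$ are uniformly integrable. So $E\min(G_1,b)\to E\min(G,b)$, which is positive for large $b$. This contradicts the choice of the counterexamples.

Call an eigenvalue of $A_n$ *small* if it tends to zero, and *large* otherwise. For large $n$ a fixed threshold separates the two kinds, so the moves below stay in $\mathcal H$. Let $g$ be as in Lemma 6.

*Case 1: $\lambda<\infty$.* There are $q\ge1$ small eigenvalues. Obtain $A'_n$ by doubling them and keeping the large ones. This move is safe. Also $A'_n\to A$ and $(n-1)\det A'_n\to m\lambda$, where $m=2^q$. By Lemma 6, along a subsequence,

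$$\big(F_1(A_n),F_1(A'_n)\big)/g(X_1)\to(V,V')\quad\text{in law}.$$

Both limits are positive with mean 1. Moreover $V'\ge V/m$, because $K_{A'_n}\ge K_{A_n}/m$. So $G=\log(V'/V)$ is bounded below.

By (10) and superposition of Poisson processes, $V'$ has the law of $\bar V=m^{-1}\sum_lV_l$, where $V_1,\dots,V_m$ are conditionally independent copies of $U(X)/g(X)$ given $X$. For $\kappa>0$, therefore,

$$E\log\frac{V'+\kappa}{V+\kappa}=E\Big[\log(\bar V+\kappa)-\frac1m\sum_{l=1}^m\log(V_l+\kappa)\Big].$$

As $\kappa\downarrow0$, the left side tends to $EG$, by monotone convergence of its positive and negative parts. The integrand on the right is nonnegative. Fatou's lemma gives

$$EG\ge E\Big[\log\bar V-\frac1m\sum_{l=1}^m\log V_l\Big]>0,$$

since the $V_l$ are not almost surely equal.

*Case 2: $\lambda=\infty$ and $A\ne0$.* Obtain $A'_n$ by doubling the small eigenvalues and multiplying the large ones by a fixed $\gamma\in(0,1)$. This move is safe, and $A'_n\to\gamma A$. Lemma 6 gives

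$$G=\log\frac{g_\gamma(X)}{g(X)},\qquad g_\gamma(y)=\int f(y-\gamma Az)K(z)\,dz.$$

We need a covering bound of the type used by Devroye and Wagner (1980):

$$\sup_{0<\gamma<1}E\frac{g(X)}{g_\gamma(X)}<\infty.\tag{12}$$

The function $\hat K(z)=\sup_{|w|\le1}K(z+w)$ is integrable. Put

$$\hat g(y)=\int f(y-Az)\hat K(z)\,dz,\qquad p(y)=\int_{|z|\le1}f(y-\gamma Az)\,dz.$$

For $|w|\le1$, a translation in $z$ gives $g(y)\le\hat g(y+\gamma Aw)$ and $g_\gamma(y)\ge K(2)p(y+\gamma Aw)$. Average over $w$ and translate $y$. With the convention $0\cdot\infty=0$,

$$E\frac{g(X)}{g_\gamma(X)}\le C\int\frac{\hat g(y)}{p(y)}\int_{|w|\le1}f(y-\gamma Aw)\,dw\,dy\le C\int\hat K.$$

This proves (12).

As $\gamma\to0$, $g_\gamma\to f$ in $L_1$. By (12), the variables $\sqrt{g(X)/g_\gamma(X)}$ are uniformly integrable. Since $\log u\ge2-2u^{-1/2}$,

$$EG\ge2-2E\sqrt{g(X)/g_\gamma(X)}\ \longrightarrow\ \int(\sqrt f-\sqrt g)^2.$$

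If $f=g$, the characteristic function of $K$ would equal 1 at $At$ for all small $t$. This is impossible, since $A\ne0$ and $K$ is a density. So $EG>0$ for small $\gamma$. ∎

**PROOF OF THEOREM 1.** For fixed $\delta$ and $t$, $\tau_n(t)\to E(\theta_1-t)_+$ almost surely under A, and completely under B. The limit tends to zero as $t\to\infty$. Below, "eventually" means almost surely for all large $n$ under A, and w.o.p. under B. By (3), a matrix whose value of $\ell$ can be improved by a fixed positive amount is not selected for large $n$.

*Step 1: $H_n\in\mathcal G_n(M)$ eventually, for some $M$.* Given $A$, put $A'=\min(vA,I)$, where $v$ is the least number $\ge2$ for which $n\det A'\ge1$. The move is 1-safe, and $A'\in\mathcal G_n(1)$. If $v>2$, then $n\det A'=1$ and $vs_d<1$, so $1\ge vn\det\min(A,I)$. Thus in all cases $v\le r(A)$, and $\rho(A,A')\le\log r(A)$.

Take $\delta=1$. Choose $t\ge1$ with $2C_0E(\theta_1-t)_+<\beta/16$, and then $\eta\le1/4$ with $4\eta C_0t\le\beta/16$. By Lemmas 7(i) and 8, there is an $M\ge3$ such that w.o.p., whenever $r=r(A)\ge M$, all but $2\eta n$ indices satisfy

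$$G_i\ge\beta\log r-b\ge\tfrac12\beta\log r.$$

Use (9) with $P=2\log r$. Eventually, for all these $A$ at once,

$$\ell(A')-\ell(A)\ge\Big(\frac\beta4-4\eta C_0t-2C_0\tau_n(t)\Big)\log r\ge\frac\beta8.$$

Hence eventually $r(H_n)<M$.

*Step 2: $H_n\in\mathcal G_n(\varepsilon)$ eventually, for every $\varepsilon\in(0,1)$.* Take $N$ from Lemma 9, applied to $2M$ and $\varepsilon/2$, and put $\kappa=1/(16dN)$. Multiply the elements of a $\kappa$-net of $\mathcal G_n(M)\setminus\mathcal G_n(\varepsilon)$ by $e^\kappa$. Each resulting matrix $B$ lies in $\mathcal G_n(2M)\setminus\mathcal G_n(\varepsilon/2)$, and so has a competitor $B'$ from Lemma 9.

Now take $\delta=1/N$, and choose $t\ge1$ with $C_0NE(\theta_1-t)_+<1/(4N)$. Let $\phi$ be truncation to $[-C_0Nt,N]$. For each move from $B$ to $B'$ we have $E\phi(G_1)\ge1/N$. By Lemma 4 and (9), eventually

$$\ell(B')-\ell(B)\ge1/(2N)\quad\text{for all }B.$$

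By (7), every $A\in\mathcal G_n(M)\setminus\mathcal G_n(\varepsilon)$ has $\ell(A)\le\ell(B)+1/(8N)$ for some $B$. So eventually no such $A$ is selected.

This proves the limits for $\|H_n\|$ and $n\det H_n$. The limit for $J_n$ follows from Lemma 7(ii). ∎

**PROOF OF THEOREM 2.** Under C, $K$ is positive and $\theta$ is bounded. So C implies B by Theorem 1, and B implies A.

To show that A implies C, call a matrix *moderate* if $\|A\|\le n$ and $\det A\ge n^{-2}$. Suppose C fails. By Lemma 2, it is enough to find $f$ for which $P(H_n\text{ is not moderate})$ stays away from zero along the powers of 2.

Suppose first that no $c>0$ satisfies $K(2x)\ge cK(x)$ for all $x$. For $n=4,8,16,\dots$, choose $r_n>0$ with $K(r_n)>0$ and

$$n\{n^2(4n)^d\}^n\,K(2r_n)/K(r_n)\le a/2.$$

Spread mass $1/n$ uniformly on each of two balls of radius $nr_n/2$ whose centers are $3nr_n$ apart. Place these pairs successively, so that the pair belonging to $n$ is more than $2nr_n$ away from all the others. The masses add up to 1.

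With probability tending to $e^{-2}$, each ball of this pair contains exactly one of the first $n$ observations. Let $X_i$ be one of the two. For moderate $A$,

$$F_i(A)\le n^2K(2r_n),\qquad F_i(4nI)\ge(4n)^{-d}K(r_n)/n.$$

For every $j$, monotonicity gives $F_j(A)\le n^2(4n)^dF_j(4nI)$. Hence $L_n(A)\le(a/2)L_n(4nI)$, and $A$ is not selected.

Suppose next that (4) fails. Then $K$ is positive, and for each $n$ there are arbitrarily large $r_n\ge1$ with $r_n^dK(r_n)\ge r_n^{-1/n}$. For $n=2,4,8,\dots$, spread mass $1/n$ uniformly on the ball of diameter $1/r_n$ about the origin. All distances in the sample are at most 1. With probability bounded away from zero, two of the first $n$ observations are within $1/r_n$ of each other. In that case

$$L_n(r_n^{-1}I)\ge(r_n^dK(r_n))^{n-2}(r_n^dK(1)/n)^2\ge r_n^{2d-1}K(1)^2/n^2.$$

Moderate matrices have $L_n(A)\le(n^2K(0))^n$. None is selected if $r_n$ is large enough. Thus A implies C.

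Finally, let $\mathcal H$ be the scalar class. D implies A by dominated convergence in $EJ_n=2\int E(f-f_n)_+$. Under C, Theorem 1 gives $H_n=h_nI$ with $h_n\to0$ and $nh_n^d\to\infty$. By Theorem 2A of Devroye and Penrod (1984), these limits imply convergence in probability at almost all $x$ for every bounded, Riemann integrable, compactly supported kernel.

Write $K=(K-\kappa)_++\min(K,\kappa)$. The second part has mass $\varepsilon$, which tends to zero with $\kappa$. By the cited theorem, the contribution of the first part to $f_n(x)$ tends to $(1-\varepsilon)f(x)$. The second part is a mixture of indicators of balls, so it contributes at most $\varepsilon f^*(x)W_n(x)$. Here $f^*$ is the Hardy–Littlewood maximal function, which is finite almost everywhere. The variable $W_n(x)$ is the supremum, over balls centered at $x$, of empirical probability divided by true probability. Since $P(W_n(x)>t)\le1/t$ (Daniels, 1945), letting $\kappa\downarrow0$ proves D. ∎

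**PROOF OF THEOREM 3.** Put $\Theta=1+\theta$. By regularity there is a $C_1$ with

$$\Theta(2r)\le C_1\Big\{1+\log\frac{K(r)}{K(2r)}\Big\}\le C_1\Theta(r).\tag{13}$$

So, in both versions, C implies B by Theorem 1. B implies A by Lemma 7(ii).

Let $\Delta_n$ be the largest nearest neighbor distance in the sample, attained at $X_i$. Compare a matrix $A$ having $\|A\|\le M$ with $2A$. Every gain is at least $-d\log2$. Also $|A^{-1}(X_i-X_j)|\ge\Delta_n/M$ for all $j\ne i$. So (13) gives, for some $c_M>0$,

$$\log L_n(2A)-\log L_n(A)\ge c_M\Theta(\Delta_n)-1-nd\log2.$$

Hence for each $M$ there is a $Q$ such that

$$\Theta(\Delta_n)\ge Qn\quad\text{implies}\quad\|H_n\|>M.\tag{14}$$

*Strong version.* Suppose that $E\Theta(|X|)=\infty$. By (14) and Lemma 2, it suffices to show that

$$\limsup\Theta(\Delta_n)/n=\infty\quad\text{almost surely}.\tag{15}$$

For the logarithm, a related necessity result for nearest neighbor distances is due to Devroye and Györfi (2022). Write $p(r)=P(|X|>r)$. By considering samples with one observation beyond radius $2r$ and all others within radius $r$, we get

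$$P(\Delta_n\ge r)\ge np(2r)(1-p(r))^{n-1}.\tag{16}$$

Assume first that $p\Theta$ is unbounded. By (13) it is unbounded on the powers of 2. Taking record values, we find a sequence $r\to\infty$ with $p(2r)\Theta(2r)\ge p(r)\Theta(r)$ and $p(2r)\Theta(2r)\to\infty$. Along it, $p(2r)\ge p(r)/C_1$. With $n=\lfloor1/p(r)\rfloor$, the right side of (16) stays away from zero, while $\Theta(r)/n\to\infty$. So the event in (15) has positive probability. By the Hewitt–Savage law it has probability one.

Assume next that $p\Theta\le C_2$. Fix $Q$, and let $r_n$ be the least of $1,2,4,\dots$ with $\Theta(r_n)\ge Qn$. For large $n$, (13) gives $\Theta(2r_n)\le C_1^2Qn$, and hence

$$p(2r_n)\ge P(\Theta(|X|)>C_1^2Qn).\tag{17}$$

Thus $\sum p(2r_n)=\infty$. Let $E_n$ be the event $\max_{j<n}|X_j|\le r_n$, so that $P(E_n^c)\le C_2/Q$. The averages of $1_{E_n^c}$ with weights $p(2r_n)$ have mean at most $C_2/Q$. They tend to 1 on the event that $\sum p(2r_n)1_{E_n}<\infty$. By Fatou's lemma, that event has probability at most $C_2/Q$.

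On its complement, the conditional Borel–Cantelli lemma shows that almost surely $E_n\cap\{|X_n|>2r_n\}$ occurs infinitely often. Each occurrence gives $\Theta(\Delta_n)\ge Qn$. Letting $Q\to\infty$ proves (15).

*Complete version.* Assume A. We may suppose that $\Theta$ is unbounded. By the strong version, $E\Theta(|X|)<\infty$. By (14) and Lemma 2, there is a $Q$ such that $\Theta(\Delta_n)\ge Qn$ implies $J_n\ge1$. Define $r_n$ as above. Then $np(r_n)\le nP(\Theta(|X|)\ge Qn)\to0$. So (16) and (17) give, for large $n$,

$$P(J_n\ge1)\ge\frac n2\,P(\Theta(|X|)>C_1^2Qn).$$

The left side decreases faster than every power of $n$, which proves C. ∎

**PROOF OF THEOREM 4.** Start with mass $1/4$ spread uniformly on the unit ball. We add mass $3/n$ at each of the stages $n=8,16,32,\dots$.

At stage $n$, let $\mu$ be the normalized distribution built so far. Choose points $z_1,z_2$ at distance at least 3 from each other and from the support of $\mu$. Choose $T\ge1$ so large that this support and the unit balls about $z_1,z_2$ lie in $\{|x|\le T\}$. We also require that, with probability at least $1/2$, $n$ independent points from $\mu$ have mutual distances at least $1/T$. For a large $R\ge4T$, spread mass $1/n$ uniformly on each of three balls: the balls of radius $1/R$ about $z_1$ and $z_2$, and a unit ball centered at distance $R$ from the origin.

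Below, $c_n$ and $C_n$ are positive numbers that may depend on $n$, $T$ and $K$, but not on $R$. Call $\alpha$ *moderate* if $(n^2T)^{-1}\le\alpha\le n^2T$.

Suppose that (4) holds. The current and later stages have total mass $6/n$. So the following configuration of the first $n$ observations has probability bounded away from zero:

- each small ball contains exactly two observations, at least $1/R$ apart;
- the distant ball contains exactly one observation, the *outlier*;
- all other observations come from $\mu$ and are at least $1/T$ apart.

Let $\alpha$ be moderate and $k$ arbitrary. Every likelihood factor except the outlier's is at most $C_n$. Indeed, points at distance at least $1/T$ contribute at most $CT^d$. When one member of a close pair is deleted, the smoothing factor of the other is at least $\alpha/T$. When the outlier is deleted, all smoothing factors are at most $2\alpha T$, so its factor is at most $C_nR^{-d-\nu}$. The likelihood is therefore at most $C_nR^{-d-\nu}$.

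Now take $k=1$ and $\alpha=2TR/r_0$, where $r_0>0$ and $K(r_0)>0$. After any deletion one close pair is intact, and its smoothing factors lie between $2T/r_0$ and $4T/r_0$. So every likelihood factor except the outlier's is at least $c_n$. When the outlier is deleted, the points from $\mu$ have smoothing factors between $2R/r_0$ and $4T^2R/r_0$. Its factor is thus at least $c_nR^{-d}$. The likelihood is at least $c_nR^{-d}$, and for large $R$ no moderate $\alpha$ is selected.

If (4) fails, use the same configuration with the distant ball empty. Moderate values of $\alpha$ then give likelihood at most $C_n$. There are arbitrarily large $R$ with $(2TR)^dK(2TR)\ge(2TR)^{-1/n}$. For these, the choice $k=0$, $\alpha=1/R$ gives likelihood at least $c_nR^{4d-1}$. Again no moderate $\alpha$ is selected when $R$ is large.

In either configuration, a value of $\alpha$ that is not moderate makes all but at most four smoothing factors in (6) exceed $n^2$, or makes all but at most one smaller than $2/n^2$. By Lemma 2, the $L_1$ error is then $2-o(1)$. ∎

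## REFERENCES

BREIMAN, L., MEISEL, W. and PURCELL, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

BRONIATOWSKI, M., DEHEUVELS, P. and DEVROYE, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *Ann. Statist.* **17** 1070–1086.

CHOW, Y.-S., GEMAN, S. and WU, L.-D. (1983). Consistent cross-validated density estimation. *Ann. Statist.* **11** 25–38.

DANIELS, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

DEVROYE, L. (1989a). On the non-consistency of the $L_2$-cross-validated kernel density estimate. *Statist. Probab. Lett.* **8** 425–433.

DEVROYE, L. (1989b). The double kernel method in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 533–580.

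DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

DEVROYE, L. and GYÖRFI, L. (2022). On the consistency of the Kozachenko–Leonenko entropy estimate. *IEEE Trans. Inform. Theory* **68** 1178–1185.

DEVROYE, L. and LUGOSI, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** 2499–2512.

DEVROYE, L. and PENROD, C. S. (1984). The consistency of automatic kernel density estimates. *Ann. Statist.* **12** 1231–1249.

DEVROYE, L. and WAGNER, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

DUIN, R. P. W. (1976). On the choice of smoothing parameters for Parzen estimators of probability density functions. *IEEE Trans. Comput.* **C-25** 1175–1179.

HABBEMA, J. D. F., HERMANS, J. and VAN DEN BROEK, K. (1974). A stepwise discriminant analysis program using density estimation. In *Compstat 1974* 101–110. Physica, Vienna.

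HALL, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15** 1491–1519.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989* 148–188. Cambridge Univ. Press.

SCHUSTER, E. F. and GREGORY, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In *Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface* 295–298. Springer, New York.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

VAN DER LAAN, M. J., DUDOIT, S. and KELES, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* **3** Article 4.
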